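# Identifying and Learning Many Single-peaked Axes from Random Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kraiczy and Elkind (2022) proved that $O(\log\frac1\delta)$ votes from the uniform single-peaked distribution, or from a skewed variant, identify the underlying axis with probability $1-\delta$, whatever the number $m$ of candidates. For two axes their worst-case bound grows with $m$, and they left three or more axes open. We extend their theorem to mixtures of $k$ such distributions with arbitrary axes. For fixed $k$, skews and weights, $O(\log\frac1\delta)$ votes rule out every set of $k$ axes that unlimited data would rule out. The dependence on $k$ is exponential, and we determine its base. For uniform components, vote frequencies allow much better bounds. If $m\ge1600k^2$ and all weights are at least $w$, a polynomial-time algorithm recovers every axis from $O(w^{-2}\log\frac1{w\delta})$ votes. This is optimal for $k\ge4$ and $\delta\le w\le\frac1{2k}$. With equal weights, $O(k^3\log\frac k\delta)$ votes suffice as soon as $m>2k$, whereas recovery can be impossible for $m=2k\ge4$.

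## 1. Introduction

A town asks its residents to rank the proposals for a new school. Some residents look only at cost, some only at size, and some only at the distance from the river. Each has an ideal value in mind. The clerk who opens the ballots is told neither the criteria nor who used which. How many ballots must she read to work out how each criterion orders the proposals?

Each ballot is single-peaked (Black, 1948) on one of $k$ unknown axes, and the clerk may have two goals. She may want to *identify* the axes, by collecting ballots that no other $k$ axes can explain. Or she may be content to *learn* them, by making a guess that is correct with high probability. We show that, for the distributions considered here, neither task requires more ballots as the list of proposals grows, provided that the task is possible at all.

### 1.1. Our Contribution

Our starting point is the main theorem of Kraiczy & Elkind (2022, Theorem 3.4). For fixed $p\in(0,\frac12]$, it says that $O(\log\frac1\delta)$ samples from the $p$-skewed distribution $\mathcal U_p$ identify a single axis w.p. $1-\delta$. The case $p=\frac12$ is the uniform distribution. We consider mixtures of $k$ such distributions, each of weight at least $w$.

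**Identification.** Sometimes even the whole support of a mixture has several explanations. A sample *almost identifies* the axes if it has no further ones. For all $k$, all $m$, all axes and all skews in $[p,\frac12]$, we show that
$$O\Big(\frac1{wp^{k}}\Big(k^2\log\frac1p+\log\frac1\delta\Big)\Big)$$
samples almost identify the axes (Theorem 3.1). They therefore identify the axes whenever any sample can.

For two equally likely uniform components, this improves the previous worst-case bound from $O(m\log\frac m\delta)$ to $O(\log\frac1\delta)$. For equal weights and a common skew $p$, the worst-case complexity of almost identification is $p^{-(1+o(1))k}\log\frac1\delta$ as $k\to\infty$ (Proposition 3.5). For one axis we also determine the dependence on $p$ and the leading constant (Proposition 3.6).

**Learning.** For uniform components, learning avoids both the ambiguity and the exponential cost. If $m\ge1600k^2$, we recover all axes in polynomial time from $O(w^{-2}\log\frac1{w\delta})$ samples, with no separation assumption on the axes (Theorem 4.2). The bound is optimal when $k\ge4$ and $\delta\le w\le\frac1{2k}$ (Proposition 4.6). The main tool is an explicit bounded statistic whose mean is $1$ under a given axis and $O(m^{-1/2})$ in absolute value under every other axis.

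**Few candidates.** A mixture of at most $k$ uniform components determines its axes and weights whenever $m>2k$. For equal weights, $O(k^3\log\frac k\delta)$ samples then suffice to learn the axes. Both statements fail for $m=2k\ge4$ (Theorem 4.7).

### 1.2. Related Work

The closest work is that of Kraiczy & Elkind (2022), whose bounds are, to our knowledge, the best known for this problem. For two equally likely uniform components, they give the bound $O(\log\frac1\delta)$ if the axes share zero or two extreme candidates, and $O(m\log\frac m\delta)$ for almost identification otherwise. They ask for an extension to three or more axes. We use their random walk view of the sampler of Walsh (2015), and their observation that four independent walks rarely meet. Our rotation examples extend their Examples 4.1 and 4.7. Sliwinski & Elkind (2019) study sampling for preferences single-peaked on trees. Erdélyi et al. (2017) and Yang (2020) study the recognition of profiles with several axes.

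Mixtures of Mallows models have been learned by Awasthi et al. (2014), Liu & Moitra (2018) and Mao & Wu (2022). There the sample size must grow with $\log m$, and the degree of the polynomial bound of Mao and Wu depends on $k$. Liu and Moitra also isolate components by test functions, though of a different kind.

We borrow three general methods. The union bound in Section 3 follows sample compression (Littlestone & Warmuth, 1986). The passage from nearly unbiased statistics to weights is an incoherence argument as in Donoho & Huo (2001). The selection among finitely many distributions follows Yatracos (1985). Finally, single-peaked votes correspond to unimodal permutations (see Thibon, 2001), and a $q$-weighted sum of these is inverted by a formula involving descents (Krob et al., 1997). That formula is singular in the uniform case and we do not use it, but it suggested expressing our statistic through descents.

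## 2. Preliminaries

Let $A$ be a set of $m\ge2$ candidates. A *vote* $v$ ranks $A$, and $v[j]$ is its $j$-th best candidate. A *profile* is a list of votes. All samples are independent, and $0<\delta\le\frac18$. Constants in $O(\cdot)$ are absolute unless a parameter is declared fixed.

### 2.1. Single-peaked Preferences

An *axis* is a linear order on $A$, written as a word $C=a_1\cdots a_m$. We write $a<_Cb$ if $a$ is to the left of $b$. The *leaves* of $C$ are $a_1$ and $a_m$. An axis and its reverse count as the same axis, and we fix an orientation when needed.

We read votes from the bottom. Put
$$x_t=v[m+1-t],\qquad T_t=A\setminus\{x_1,\dots,x_t\}.$$
Step $t$ *deletes* $x_t$, and $v$ *visits* the sets $T_0,\dots,T_{m-1}$. The *depth* of a set $I$ is $m-|I|$. A vote is *single-peaked* on $C$ if it visits only intervals of $C$. Equivalently, each of its first $m-1$ steps deletes the left or the right end of the remaining word. The set $\mathrm{SP}(C)$ of these votes has size $2^{m-1}$.

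An axis for a single-peaked profile can be found in polynomial time (Doignon & Falmagne, 1994; Escoffier et al., 2008). We also use the following count.

**Lemma 2.1** (Doignon & Falmagne, 1994, Proposition 7). *Suppose a nonempty profile is single-peaked on some axis, and exactly $r$ sets $I$ with $2\le|I|<m$ are visited by all its votes. Then it is single-peaked on exactly $2^r$ axes, up to reversal.*

A set of axes *explains* a profile $V$ if each vote of $V$ is single-peaked on one of them. Let $\mathcal I_k(V)$ consist of all sets of at most $k$ axes that explain $V$. For distinct axes $C_1,\dots,C_k$, put $\Sigma=\bigcup_i\mathrm{SP}(C_i)$. A profile $V$ with votes in $\Sigma$ *almost identifies* these axes if $\mathcal I_k(V)=\mathcal I_k(\Sigma)$. It *identifies* them if $\{C_1,\dots,C_k\}$ is the only member of $\mathcal I_k(V)$. For $k\le2$ these are the notions of Kraiczy & Elkind (2022), and for $k=1$ they coincide.

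### 2.2. Distributions $\mathcal U_p(C)$

Under $\mathcal U_p(C)$, where $p\in(0,\frac12]$, each step independently deletes the left end w.p. $p$ and the right end otherwise. The distribution $\mathcal U(C)=\mathcal U_{1/2}(C)$ is uniform on $\mathrm{SP}(C)$.

The probability $\rho(I)$ of visiting an interval $I$ of depth $t$ is at most
$$\beta_t(p)=\max_i\binom tip^i(1-p)^{t-i}.$$
This quantity is nonincreasing in $t$ and satisfies the standard estimates
$$\beta_t(p)\le(tp)^{-1/2},\qquad \beta_{2j-1}(\tfrac12)=\beta_{2j}(\tfrac12)\le(\pi j)^{-1/2}.\tag{1}$$
The first follows by Fourier inversion from $|1-p+pe^{\mathrm i\theta}|\le e^{-p\theta^2/\pi^2}$ for $|\theta|\le\pi$. The second is Wallis's inequality. Since the probabilities at each depth sum to one,
$$\sum_{I\ne A}\rho(I)^r\le\sum_{t\ge1}\beta_t(p)^{r-1}.\tag{2}$$
By Lemma 2.1, this also bounds the probability that $r$ samples fail to identify $C$. By (1), the right-hand side is at most $3p^{-3/2}$ for $r=4$. For $r=5$ and $p=\frac12$ it is at most $2\sum_j(\pi j)^{-2}=\frac13$.

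## 3. Identification with Any Number of Axes

**Theorem 3.1.** *Let $C_1,\dots,C_k$ be distinct axes, and consider a mixture $\sum_iw_i\,\mathcal U_{p_i}(C_i)$ with $w_i\ge w>0$ and $0<p\le p_i\le\frac12$. W.p. at least $1-\delta$, a sample of size*
$$O\Big(\frac1{wp^{k}}\Big(k^2\log\frac1p+\log\frac1\delta\Big)\Big)$$
*almost identifies $C_1,\dots,C_k$.*

We treat each component separately, and show that any $k$ axes explaining its samples explain its entire support. The first step replaces a competing axis by a single interval.

**Lemma 3.2.** *Suppose $W=\mathrm{SP}(C)\cap\mathrm{SP}(C')$ is nonempty and $u\in\mathrm{SP}(C)\setminus W$. Then some interval of $C$ is visited by every vote of $W$ but not by $u$.*

*Proof.* Otherwise, adding $u$ to $W$ does not change the collection of sets visited by all votes. Both profiles are single-peaked on $C$, so by Lemma 2.1 they have equally many axes. This is impossible, since adding $u$ eliminates $C'$. ∎

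Next we show that if $k$ intervals can be avoided at all, the chance of avoiding them is bounded below independently of $m$.

**Lemma 3.3.** *Let $P$ be a set of at most $k$ intervals of $C$. If some vote of $\mathrm{SP}(C)$ visits no member of $P$, then a vote from $\mathcal U_p(C)$ visits no member of $P$ w.p. at least $p^k$.*

*Proof.* We use induction on the length of $C=a_1\cdots a_m$. Length one is trivial. Note that $A\notin P$. Each of the two possible first steps leaves an instance on a shorter axis, in which we keep the members of $P$ contained in that axis. If both instances admit an avoiding vote, the induction hypothesis gives the claim.

Suppose no avoiding vote starts by deleting $a_1$. Then the vote that always deletes the left end visits a member of $P$, and this member contains $a_m$. Deleting $a_m$ therefore leaves at most $k-1$ intervals, and this instance admits an avoiding vote. The required probability is at least $p\cdot p^{k-1}$. The other case is symmetric, since both steps have probability at least $p$. ∎

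**Theorem 3.4.** *Let $V$ consist of $n\ge4k$ samples from $\mathcal U_p(C)$. The probability that some set of at most $k$ axes explains $V$ but not $\mathrm{SP}(C)$ is at most*
$$(n^4/p^2)^k\,(1-p^k)^{n-4k}.$$

*Proof.* Suppose $C'_1,\dots,C'_k$, with repetitions allowed, explain $V$ but not $u\in\mathrm{SP}(C)$. Assign each sample to one axis that explains it. For each $j$, we record the following data.

- If at most three samples are assigned to $C'_j$, we record the set $S_j$ of their indices.
- Otherwise, we record a set $S_j$ of four of their indices, together with an interval $I_j$ given by Lemma 3.2 for $C'_j$ and $u$.

The sets $S_j$ are disjoint, and some vote of $\mathrm{SP}(C)$ avoids all recorded intervals. In particular, $I_j\ne A$. Call a record with these properties *admissible*. The sample also *matches* its record, in the following sense: if $|S_j|=4$, the samples in $S_j$ visit $I_j$, and every sample outside $\bigcup_jS_j$ visits a recorded interval.

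By independence and Lemma 3.3, a fixed admissible record is matched w.p. at most
$$(1-p^k)^{n-4k}\prod_{j:\,|S_j|=4}\rho(I_j)^4.$$
The sum of the products over all admissible records is at most
$$\Big(\sum_{i=0}^3\binom ni+\binom n4\sum_{I\ne A}\rho(I)^4\Big)^k\le\Big(\Big(\frac{en}4\Big)^4\cdot3p^{-3/2}\Big)^k\le\Big(\frac{n^4}{p^2}\Big)^k,$$
by (2). A union bound completes the proof. ∎

*Proof of Theorem 3.1.* Apply $\ln n\le\theta n+\ln\frac1\theta$ with $\theta=p^k/(8k)$. It shows that the logarithm of the bound in Theorem 3.4 is at most $-np^k/2+O(k^2\log\frac1p)$. The bound is thus at most $\frac\delta{2k}$ at some
$$n_1=O\big(p^{-k}(k^2\log\tfrac1p+\log\tfrac1\delta)\big),\qquad n_1\ge\max\{4k,\ln\tfrac{2k}\delta\}.$$
Replacing $p$ by $p_i$ only decreases the bound.

Draw $\lceil8n_1/w\rceil$ samples. By the Chernoff bound, w.p. at least $1-\delta/2$ every component supplies at least $n_1$ of them. Condition on the component of each sample, and apply Theorem 3.4 to the first $n_1$ samples of each component. W.p. at least $1-\delta$ overall, every set of at most $k$ axes that explains $V$ explains each $\mathrm{SP}(C_i)$. Hence $\mathcal I_k(V)=\mathcal I_k(\Sigma)$. ∎

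For $k=2$ and $w=p=\frac12$, this replaces the $O(m\log\frac m\delta)$ bound of Kraiczy & Elkind (2022, Theorem 4.8) by $O(\log\frac1\delta)$. It does the same for their Theorem 4.4, where $C_1$ is known: we simply restrict attention to explanations containing $C_1$.

The base of the exponential in Theorem 3.1 cannot be improved. The next two results are proved in Appendix A.

**Proposition 3.5.** *Fix $\eta\in(0,1)$. For all sufficiently large $k$, and all $m$ sufficiently large in terms of $k$, there are distinct axes $C_1,\dots,C_k$ with the following property. For every $p\in(0,\frac12]$, almost identifying them w.p. $1-\delta$ requires at least $p^{-(1-\eta)k}\ln\frac1\delta$ samples from $\frac1k\sum_i\mathcal U_p(C_i)$.*

For one axis, the experiments of Kraiczy & Elkind (2022, Section 3.2) suggest that the sample size scales with $\frac1{p(1-p)}$ and is close to their lower bound. The next result confirms both observations.

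**Proposition 3.6.** *For $m\ge3$, the least number of samples from $\mathcal U_p(C)$ that identify $C$ w.p. $1-\delta$ is $\Theta(\frac1p\log\frac1\delta)$. For fixed $p$ and $\delta\to0$, it is $(1+o(1))\ln\frac1\delta\big/\ln\frac1{1-p}$, uniformly in $m$.*

## 4. From Identification to Learning

We now consider mixtures $\mathcal D=\sum_{i=1}^kw_i\,\mathcal U(C_i)$ with distinct axes and positive weights. The following example shows why we must use the frequencies of votes.

**Example 4.1.** Let $m\ge3$, and take indices modulo $m$. The *rotations* $R_j=a_{j+1}\cdots a_ma_1\cdots a_j$ are $m$ distinct axes. Put $D_j=a_{j+1}\cdots a_{j-1}$, so that $R_{j-1}=a_jD_j$ and $R_j=D_ja_j$. Let $H_j$ be the distribution that ranks $a_j$ last and ranks the other candidates according to $\mathcal U(D_j)$. The $H_j$ have disjoint supports, and
$$\mathcal U(R_j)=\tfrac12(H_j+H_{j+1}).\tag{3}$$
Thus $\mathrm{SP}(R_1)\subseteq\mathrm{SP}(R_0)\cup\mathrm{SP}(R_2)$, and no sample identifies $\{R_0,R_1\}$.

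### 4.1. Learning Mixtures: Many Candidates

**Theorem 4.2.** *Suppose $m\ge1600k^2$ and all $w_i\ge w$. There is an algorithm that, given $w$, $\delta$ and $0<\varepsilon\le w/3$, draws $O(\varepsilon^{-2}\log\frac1{w\delta})$ samples from $\mathcal D$. W.p. at least $1-\delta$, it outputs exactly $C_1,\dots,C_k$, with each weight accurate to within $\varepsilon$. It does not need to know $k$, and its running time is polynomial in $m$, $1/\varepsilon$ and $\log\frac1\delta$.*

The algorithm builds a short list of axes and estimates the weight of each. The obvious estimate for $C$ is the fraction of samples in $\mathrm{SP}(C)$, but by Example 4.1 this fraction can be $1$ when $C$ has weight $0$. We therefore count votes with signs, chosen so that the contribution of every other axis nearly cancels.

For an axis $C$ and an arbitrary vote $v$, let
$$\ell_C(v)=|\{a:a<_Cv[1]\}|,\qquad d_C(v)=\sum_{t=1}^{m-1}\mathbf 1[x_t<_Cx_{t+1}].$$
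Thus $d_C(v)$ counts the leftward moves along $C$ when $v$ is read from the top. With $s=\lfloor m/5\rfloor$, define
$$g_C(v)=\begin{cases}(-1)^{\ell_C(v)+d_C(v)}&\text{if }T_s,\dots,T_{m-1}\text{ are all intervals of }C,\\0&\text{otherwise.}\end{cases}$$
Reversing $C$ replaces $\ell_C$ and $d_C$ by $m-1-\ell_C$ and $m-1-d_C$, so it does not change $g_C$. Write $B(C,C')=\mathbb E_{v\sim\mathcal U(C')}[g_C(v)]$.

**Theorem 4.3.** *We have $B(C,C)=1$, and $|B(C,C')|\le10/\sqrt m$ for all distinct axes $C,C'$.*

The proof needs one structural lemma. A *block* of $C$ and $C'$ is an interval of both axes on which their orders agree up to reversal. Equivalently, it is a connected set in the graph whose edges are the pairs adjacent on both axes. The maximal blocks are the components of this graph, so they partition $A$.

**Lemma 4.4.** *Let $I$ be an interval of both $C$ and $C'$ that is not a block. Let $W$ be the set of votes over $I$ that are single-peaked on the restrictions of both axes. If $W\neq\emptyset$, then some maximal block $J\subsetneq I$ of $C$ and $C'$ is visited by all votes of $W$.*

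*Proof.* Let $J$ be the smallest set of size at least two that all votes of $W$ visit. It is an interval of both axes. By Lemma 2.1, the restriction of $W$ to $J$ has a unique axis. Hence $J$ is a block, and $J\ne I$.

Take $v\in W$, and let $z$ be the candidate it ranks directly below $J$. Then $z$ is next to $J$ on both axes. Suppose $J$ is not maximal. Then some $z'\notin J$ is adjacent to the same end candidate of $J$ on both axes. Either $z=z'$, or $z$ is adjacent to the other end candidate on both axes. In each case $J\cup\{z\}$ is a block.

Now reorder the top $|J|+1$ candidates of $v$ along this block, starting from $z$. The resulting vote belongs to $W$ and does not visit $J$, a contradiction. ∎

*Proof of Theorem 4.3.* Let $v\in\mathrm{SP}(C)$. Then $x_t<_Cx_{t+1}$ holds exactly when step $t$ deletes the left end, that is, when $x_t<_Cv[1]$. So $d_C(v)=\ell_C(v)$ and $g_C(v)=1$.

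Now let $C'\neq C$ and $v\sim\mathcal U(C')$. We may assume $m>100$, so that $s\ge m/6$. By (1), $\beta:=\beta_s(\frac12)\le\sqrt{6/m}$.

Let $M$ be the set obtained by removing $2s$ candidates from each end of $C'$. Then $|M|\ge2$, and every interval of $C'$ of depth at most $2s$ contains $M$. Let $K$ be the maximal block containing $M$. If there is none, the events below that mention $K$ are empty. We split the votes with $g_C(v)\ne0$ into two cases, each of which contributes at most $2\beta$ to $|B(C,C')|$.

**Case 1: $T_s$ is not a block.** By Lemma 4.4, $v$ visits a maximal block $J\subsetneq T_s$, which we can choose as a function of $T_s$ alone.

If $J\supseteq M$, then $J$ is the fixed set $K$, and $K$ has depth greater than $s$. This event has probability at most $\beta$. If $J\not\supseteq M$, then $J$ has depth greater than $2s$. It lies more than $s$ steps beyond $T_s$, so conditionally on $T_s$ it is visited w.p. at most $\beta$. Case 1 therefore has probability at most $2\beta$.

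**Case 2: $T_s$ is a block.** This is the event $T_s\subseteq K$, and $g_C(v)\neq0$ throughout this event. Orient $C'$ to agree with $C$ on $K$. Let $\tau$ be the least $t$ for which the word $C'|_{T_t}$ is a rotation, possibly trivial, of the word $C|_{T_t}$. Then $\tau\le s$.

If $\tau<s$, obtain $v^*\in\mathrm{SP}(C')$ by switching the direction of step $\tau+1$ and keeping all other directions. The first $\tau$ steps are unchanged, so $v^*$ has the same value of $\tau$, and $(v^*)^*=v$. We pair $v$ with $v^*$ whenever both fall under Case 2.

The interval $T_s(v^*)$ is $T_s(v)$ shifted by one place along $C'$. Suppose $T_s(v)$ contains neither end of $K$. Then $T_{s-1}(v)\subseteq K$, so $\tau<s$. Also $T_s(v^*)\subseteq K$, so $v$ is paired. Hence, for an unpaired vote, $T_s$ is one of at most two fixed intervals. Unpaired votes thus have total probability at most $2\beta$.

Paired votes are equally likely, so it remains to show that they have opposite signs. Write $C'|_{T_\tau}=b_1\cdots b_r$. For some $0\le h<r$ we have
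$$C|_{T_\tau}=b_{h+1}\cdots b_r\,b_1\cdots b_h.$$
Put $\phi(b_i)=\mathbf 1[i\le h]$. For all $i\ne j$,
$$\mathbf 1[b_i<_Cb_j]=\mathbf 1[i<j]+\phi(b_j)-\phi(b_i).\tag{4}$$
Let $\lambda$ be the number of steps among $\tau+1,\dots,m-1$ that delete the left end with respect to $C'$. Then $v[1]=b_{\lambda+1}$. Summing (4) along the vote gives
$$\sum_{t=\tau+1}^{m-1}\mathbf 1[x_t<_Cx_{t+1}]=\lambda+\phi(v[1])-\phi(x_{\tau+1}).$$
Define $\psi(b)=\phi(b)+\mathbf 1[x_\tau<_Cb]$, omitting the second term if $\tau=0$. Modulo $2$,
$$\ell_C(v)+d_C(v)\equiv\sum_{t=1}^{\tau-1}\mathbf 1[x_t<_Cx_{t+1}]+\big(\ell_C(v)+\lambda+\phi(v[1])\big)+\psi(x_{\tau+1}).\tag{5}$$

The first term of (5) is the same for $v$ and $v^*$. Their values of $\lambda$ differ by one, so their top candidates are adjacent on $C'$. Both top candidates lie in $K$, so they are adjacent on $C$ as well, in the same order. Thus the values of $\ell_C$ differ by one, and by (4) the values of $\phi(v[1])$ agree. The second term therefore has the same parity for both votes.

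The third term is $\psi(b_1)$ for one vote and $\psi(b_r)$ for the other. If $\tau\ge1$, then $x_\tau$ lies in the cyclic gap from $b_r$ to $b_1$ on $C'$. By the minimality of $\tau$, it does not lie in that gap on $C$. There are three possibilities.

- If $\tau=0$, then $h\ge1$ because $C\neq C'$. So $\psi(b_1)=1$ and $\psi(b_r)=0$.
- If $\tau\ge1$ and $h=0$, then $\phi$ vanishes and $b_1<_Cx_\tau<_Cb_r$. So $\psi(b_1)=0$ and $\psi(b_r)=1$.
- If $\tau\ge1$ and $h\ge1$, then $x_\tau$ is not between $b_r$ and $b_1$ on $C$. The two indicators agree, while $\phi(b_1)=1$ and $\phi(b_r)=0$.

In each case the parities differ, so $g_C(v^*)=-g_C(v)$.

Combining Cases 1 and 2 gives $|B(C,C')|\le4\beta\le10/\sqrt m$. ∎

There are too many axes to test them all, so we first reduce their number.

**Lemma 4.5.** *If all $w_i\ge w$, then from $n_0=O(\frac1w\log\frac1{w\delta})$ samples we can compute in polynomial time a list $\mathcal L$ of at most $n_0^5$ axes that contains $C_1,\dots,C_k$ w.p. at least $1-\delta/2$.*

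*Proof.* For every five samples that are single-peaked on a common axis, put one such axis in $\mathcal L$. Note that $k\le1/w$. By the Chernoff bound, w.p. at least $1-\delta/4$ every component supplies $\lceil\ln\frac{4k}\delta\rceil$ disjoint groups of five samples. By (2), each group independently identifies its axis w.p. at least $\frac23$. So each $C_i$ is then missing from $\mathcal L$ w.p. at most $\frac\delta{4k}$. ∎

*Proof of Theorem 4.2.* Compute $\mathcal L$, and suppose it contains all $C_i$. Let $\mu$ be the probability vector on $\mathcal L$ with $\mu(C_i)=w_i$.

Draw $n=\lceil32\varepsilon^{-2}\ln(4|\mathcal L|/\delta)\rceil$ fresh samples, and let $\bar g_C$ be the average of $g_C$ over them. We have $n_0+n=O(\varepsilon^{-2}\log\frac1{w\delta})$. By linear programming, find a probability vector $\hat\mu$ on $\mathcal L$ such that
$$\Big|\sum_{C'\in\mathcal L}B(C,C')\hat\mu(C')-\bar g_C\Big|\le\frac\varepsilon4\qquad\text{for all }C\in\mathcal L.$$
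Since $|g_C|\le1$, Hoeffding's inequality shows that $\mu$ is feasible w.p. at least $1-\delta/2$. Assume that it is.

Put $f=\hat\mu-\mu$, so that $\|Bf\|_\infty\le\varepsilon/2$. The entries of $f$ sum to zero, and at most $k$ of them are negative. Hence $\|f\|_1\le2k\|f\|_\infty$. By Theorem 4.3 and the assumption on $m$,
$$\|f\|_\infty\le\frac\varepsilon2+\frac{10}{\sqrt m}\|f\|_1\le\frac\varepsilon2+\frac{20k}{\sqrt m}\|f\|_\infty\le\frac\varepsilon2+\frac12\|f\|_\infty.$$
So $\|f\|_\infty\le\varepsilon\le w/3$, and the axes with $\hat\mu(C)>w/2$ are exactly $C_1,\dots,C_k$.

To compute the coefficients, note that $g_C(v)$ is a product of factors that each depend only on some $T_t$, on a pair $x_t,x_{t+1}$, or on $v[1]$. Hence $B(C,C')$ can be found exactly by dynamic programming over the $O(m^2)$ states $(T_t,x_t)$ of the walk on $C'$. ∎

Taking $\varepsilon=w/3$ recovers the axes from $O(w^{-2}\log\frac1{w\delta})$ samples. The following lower bound, proved in Appendix B, matches this when $\delta\le w$.

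**Proposition 4.6.** *Let $k\ge4$, $m\ge k+3$ and $w\le\frac1{2k}$. An algorithm that recovers the axes of every mixture of $k$ uniform components with weights at least $w$, w.p. $1-\delta$, needs at least $\frac1{6w^2}\ln\frac1{4\delta}$ samples. This holds even if the multiset of weights is known.*

### 4.2. Learning Mixtures: Few Candidates

We now weaken the assumption on $m$ to $m>2k$. Here we do not claim a running time polynomial in $k$.

**Theorem 4.7.** *If $m>2k$, then two mixtures of at most $k$ uniform components define the same distribution only if they have the same axes and weights. Moreover, given $k$, the axes of $\frac1k\sum_i\mathcal U(C_i)$ can be recovered w.p. at least $1-\delta$ from $O(k^3\log\frac k\delta)$ samples. Both statements fail for $m=2k\ge4$.*

For a real function $f$ on axes, put $N_f(v)=\sum_{C:\,v\in\mathrm{SP}(C)}f(C)$. The next lemma limits the cancellation in these sums.

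**Lemma 4.8.** *Let $f\ne0$. Suppose that the support of $f$ has fewer than $m$ axes, or that all its axes share a leaf. Then $N_f(v)\ne0$ for at least $2^{m-1}$ votes $v$.*

*Proof.* We use induction on $m$. For $m=2$ there is one axis, and it explains both votes.

Let $m\ge3$. For $x\in A$ and an axis $D$ over $A\setminus\{x\}$, put $f_x(D)=f(xD)+f(Dx)$. If $v$ ranks $x$ last, then $N_f(v)=N_{f_x}(v|_{A\setminus\{x\}})$. It thus suffices to find two candidates $x$ for which $f_x$ is nonzero and satisfies the hypothesis.

**Case 1: the axes in the support share a leaf $y$.** Let $x$ be the other leaf of one of them. The axes $yEx$ in the support give distinct axes $yE$. Also $f_x(yE)=f(yEx)$, since $y$ is not a leaf of $xyE$. So $f_x\ne0$, and the axes in its support share the leaf $y$. If there are two choices of $x$, we are done. Otherwise $x$ is a shared leaf too, and the same argument applies to $f_y$.

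**Case 2: there is no shared leaf.** Then the support of $f$ has at most $m-1$ axes. For every $x$, one of these does not have $x$ as a leaf, so the support of $f_x$ has at most $m-2$ axes.

Take an axis in the support and consider its $m$ rotations, as in Example 4.1. They are not all in the support. Going around the cycle, we find two indices $j$ for which exactly one of $R_{j-1}$ and $R_j$ is in the support. For both indices, $f_{a_j}(D_j)=f(R_{j-1})+f(R_j)\ne0$. ∎

*Proof of Theorem 4.7.* The difference $f$ of two distinct weight vectors is supported on at most $2k<m$ axes. The probabilities of a vote $v$ under the two mixtures differ by $2^{1-m}N_f(v)$. Lemma 4.8 therefore gives the first statement.

If both mixtures have all weights equal to $\frac1k$, every nonzero $N_f(v)$ has absolute value at least $\frac1k$. By Lemma 4.8, their total variation distance is then at least $\frac1{2k}$.

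Compute $\mathcal L$ by Lemma 4.5 with $w=\frac1k$. Let $\mathcal H$ be the set of equal-weight mixtures of $k$ distinct axes from $\mathcal L$. Then $\mathcal D\in\mathcal H$ w.p. at least $1-\delta/2$, and $\log|\mathcal H|=O(k\log\frac k\delta)$. For distinct $P,Q\in\mathcal H$, the probabilities of the event $\{v:P(v)>Q(v)\}$ under $P$ and $Q$ differ by at least $\frac1{2k}$.

By Hoeffding's inequality, $O(k^2\log\frac{|\mathcal H|}\delta)=O(k^3\log\frac k\delta)$ fresh samples estimate the probabilities of all these events to within $\frac1{5k}$, w.p. at least $1-\delta/2$. Then $\mathcal D$ is the only member of $\mathcal H$ that agrees with all the estimates to within $\frac1{5k}$, and we output its axes.

Finally, let $m=2k\ge4$. By (3), the equal-weight mixture of the $k$ even rotations and that of the $k$ odd rotations both equal $\frac1m\sum_jH_j$. ∎

## 5. Conclusion and Open Problems

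For the distributions $\mathcal U_p$, sample bounds independent of the number of candidates hold for every number of axes. With uniform components of equal weight and $m>2k$, learning takes polynomially many samples in $k$, although almost identification can take exponentially many.

Several questions remain. Our lower bound for almost identification uses a mixture whose support has several explanations, and we do not know whether polynomially many samples suffice when the explanation is unique. We also do not know whether Theorem 4.2 holds for all $m>2k$, or what the optimal dependence on $k$ is for exactly equal weights. Finally, our learning results do not cover skewed components, and we have not treated the random peak distribution of Conitzer (2009).

## A. Omitted Proofs from Section 3

*Proof of Proposition 3.5.* We construct $k-1$ axes whose votes can be explained by at most $\eta k$ axes. The spare axes will then explain nearly all votes of the last component.

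Fix $t$ with $\frac2{t+1}\le\frac\eta2$, a set $Z$ of $t$ candidates, and a candidate $a_1\notin Z$. For an oriented axis $D$ over $A\setminus Z$, consider the words $XDY$, where $XY$ is an ordering of $Z$ split at any point. They form a family of $(t+1)!$ distinct axes.

Every vote single-peaked on a member of this family is explained by one of the $2\cdot t!$ members with $X$ or $Y$ empty. Indeed, just before the vote first deletes a candidate of $D$, it has deleted all of $X$ or all of $Y$, say all of $X$. Append the deleted candidates to the right of the remaining word, in reverse order of deletion. The resulting axis starts with $D$ and explains the vote.

Choose $\lceil k/(t+1)!\rceil$ axes $D$, distinct up to reversal, none of which has $a_1$ as a leaf. Their families are disjoint. Take $C_1,\dots,C_{k-1}$ from these families. For large $k$, their votes are explained by a set $\mathcal F$ of at most $\frac{2k}{t+1}+2\cdot t!\le\eta k$ axes, none of which has $a_1$ as a leaf.

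Let $C_k=a_1\cdots a_m$ be any axis starting with $a_1$. Put $h=\lceil(1-\eta)k\rceil$, and assume $m>h+1$. For $0\le j<h$, let
$$C^{(j)}=a_1\cdots a_j\;a_{m-1}a_{m-2}\cdots a_{j+1}\;a_m.$$
This axis explains every vote of $\mathrm{SP}(C_k)$ that starts with $j$ left deletions followed by a right deletion.

The set $\mathcal F\cup\{C^{(0)},\dots,C^{(h-1)}\}$ has at most $k$ axes, and it explains a random sample w.p. at least $1-p^h/k$. However, it does not explain the vote $a_m\succ\cdots\succ a_1$ of $\mathrm{SP}(C_k)$. This vote ranks $a_1$ last, which excludes $\mathcal F$, and its top two candidates are adjacent on no $C^{(j)}$.

So $n$ samples fail to almost identify the axes w.p. at least $(1-p^h/k)^n\ge e^{-np^h}$, using $k\ge2$. Success w.p. $1-\delta$ therefore requires $n\ge p^{-h}\ln\frac1\delta$. ∎

*Proof of Proposition 3.6.* The lower bound is due to Kraiczy & Elkind (2022, Proposition 3.9). All $n$ votes rank the right leaf last w.p. $(1-p)^n$, and by Lemma 2.1 they then fail to identify $C$.

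Theorem 3.4 with $k=1$ bounds the failure probability by $n^4p^{-2}(1-p)^{n-4}$. Together these bounds give the asymptotic statement.

For the upper bound uniform in $p$, put $t_0=\lfloor1/p\rfloor-1\ge1$. For $t\le t_0$ we have $(t+1)p\le1$, so $\beta_t(p)=(1-p)^t$. Since $p>\frac1{t_0+2}$, we also have $\beta_t(p)\le e^{-pt_0}\le e^{-1/3}$ for $t\ge t_0$. By (1) and (2), the failure probability of $n\ge4$ samples is at most
$$\sum_{t\ge1}e^{-pt(n-1)}+3p^{-3/2}e^{-(n-4)/3}.$$
This is at most $\delta$ for some $n=O(\frac1p\log\frac1\delta)$. ∎

## B. Omitted Proof from Section 4

*Proof of Proposition 4.6.* We define two mixtures $P$ and $Q$ of the rotations from Example 4.1. Both give weight $w$ to each of the $k-4$ axes $R_6,\dots,R_{k+1}$. Both give weight
$$\alpha=\frac{1-(k-3)w}3\ge\frac16\ge w$$
to each of $R_0,R_2,R_4$. The remaining weight $w$ goes to $R_1$ in $P$ and to $R_3$ in $Q$.

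By (3), the two distributions differ only in the masses of $H_1,\dots,H_4$. These are $\frac12(\alpha+w,\alpha+w,\alpha,\alpha)$ under $P$ and $\frac12(\alpha,\alpha,\alpha+w,\alpha+w)$ under $Q$. Therefore
$$\mathrm{KL}(P\,\|\,Q)=w\ln(1+w/\alpha)\le6w^2.$$
By the inequality of Bretagnolle & Huber (1979), the two error probabilities of any test between $P$ and $Q$ based on $n$ samples sum to at least $\frac12e^{-n\,\mathrm{KL}(P\|Q)}$. An algorithm that recovers the axes gives a test for which this sum is at most $2\delta$. Hence $n\ge\frac1{6w^2}\ln\frac1{4\delta}$. ∎
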